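# Trainable quality measures for monotone combiners

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two classes, a monotone discriminant function of largest AUC can be trained in polynomial time. We determine how far this extends to more classes. We consider all quality measures obtained by drawing one example from each class, sorting these examples by score, and averaging an arbitrary reward of the resulting order. The family contains the class-balanced concordance, the volume under the ROC surface, and their weighted and umbrella variants. We prove a dichotomy. Either the measure is an AUC with weighted classes, and training is polynomial for any number of features, or training is NP-hard with only two features. In particular, the concordance can be maximized efficiently for three classes and, unless P = NP, not for four. For the concordance with at least four classes and the volume under the ROC surface with at least three, it is NP-hard even to decide whether any monotone score is better than a constant.

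## 1 Introduction

A monotone combiner maps a vector of features, such as the outputs of several base classifiers, to a score that cannot decrease when a feature increases. Grosman [1] showed that for two classes the best such combiner can be computed exactly. His algorithm splits and merges layers of the training sample and arrives, in polynomial time, at the largest possible AUC.

Credit grades and stages of a disease involve more than two classes. Section 9 of [1] proposes to handle them by counting every example partly as a *positive* and partly as a *negative*, with weights that depend on its class. The choice of weights and its consequences are left open there. ROC analysis, meanwhile, has its own multi-class measures, among them the concordance [2], the volume under the ROC surface (VUS) [3, 4] and the umbrella volume [5]. This leads to the following question.

*For which multi-class generalizations of the AUC can the best monotone combiner still be trained?*

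We answer it for every measure of the following form. One example is drawn from each of the $m$ classes, the examples are sorted by score, and a reward $\varphi$ is paid that depends arbitrarily on the resulting order of the classes. There are only two possibilities (Theorem 6.6).

- The reward is a constant plus a sum over pairs of classes, and the matrix of pair rewards has the form $gw^\top-wg^\top$ with $w\ge 0$. Then the measure is an AUC with weighted classes, and the algorithm of [1] maximizes it.
- In every other case training is NP-hard, already with two features.

So, unless P = NP, weighting the classes is the only route to exact training within this family. Three consequences deserve mention.

(A) *Three classes and four.* With three ordered classes, every non-negative combination of the pairwise AUCs is trainable. With four or more, their plain average is not.

(B) *Chance level.* For that average with $m\ge4$, and for the VUS with $m\ge3$, it is NP-hard to decide whether any monotone score beats a constant one. Hence the gain over chance cannot be approximated within any factor.

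(C) *Two data sources.* The same holds for the mean of the ordinary AUCs that one combiner attains on two binary samples.

The main difficulty is that a monotone score may have ties. Constraints can never force two points apart, so a reduction has to make each separation profitable, and it has to do so for an arbitrary reward. We write the measure as a linear functional on a non-commutative algebra and identify two local obstructions. Each of them supports a reduction. A reward that has neither must be a sum over pairs.

Section 2 defines the measures and Section 3 treats the trainable ones. Section 4 proves hardness for the remaining pairwise measures. Section 5 derives the two obstructions, and Section 6 uses them to complete the dichotomy. We discuss earlier work in Section 7 and open problems in Section 8.

## 2 From the AUC to a ranking measure

Let $S$ be a sample of $q$ feature vectors in $\mathbb R^k$ with labels in $\{1,\dots,m\}$, where class $a$ occurs $n_a\ge1$ times. As in [1], a vector may occur several times, possibly with different labels.

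A subsample is *monotone* if, together with an example, it contains all examples whose features are at least as large. A *layer partitioning* is an ordered partition $D=(L_1,\dots,L_r)$ of $S$ in which every union $L_1\cup\dots\cup L_i$ is monotone. The level sets of a monotone score, listed from the top, form a layer partitioning. Conversely, every layer partitioning comes from a monotone score on $\mathbb R^k$: give $x$ the score of the first layer containing a vector $\le x$, and that of the last layer if there is none.

**Step 1: Two classes.** The AUC is the probability that a random *positive* is ranked above a random *negative*, with ties broken at random.

**Step 2: Pairs of classes.** For ordered classes one can average the AUCs of all pairs $a>b$. We call this average the *concordance*.

**Step 3: Whole orders.** The VUS is the probability that $m$ examples, one from each class, are all ranked correctly. The umbrella volume is the probability that a designated class is ranked first.

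**Definition 2.1** (Ranking measure). Let $\varphi$ assign a rational number to each of the $m!$ orders of the classes. Given $D$, draw one example from each class, uniformly and independently. Sort these examples by layer, breaking ties uniformly at random, and let $\pi$ be the resulting order of the classes. We set $Q_\varphi(D)=\mathbb E\,\varphi(\pi)$.

**Definition 2.2** (AUC type). The reward $\varphi$ is *pairwise* if there are a constant $\kappa$ and a skew-symmetric matrix $W$ such that
$$\varphi(\pi)=\kappa+\sum_{a\text{ before }b\text{ in }\pi}W_{ab}.$$
It is of *AUC type* if, in addition, $W=gw^\top-wg^\top$ for rational vectors $g$ and $w\ge0$.

Let $v(L)\in\mathbb R^m$ list the fraction of each class that lies in $L$, so that $v(S)=\mathbf 1$. For a pairwise reward, ties contribute zero on average, and
$$Q_\varphi(D)=\kappa+\sum_{i<j}v(L_i)^\top W\,v(L_j).\tag{1}$$

**Optimization problem 2.3.** The reward $\varphi$ is fixed. Given $S$, find a layer partitioning that maximizes $Q_\varphi$.

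NP-hardness of this problem refers to deciding whether the maximum exceeds a given threshold.

**Remark 2.4.** Our hard instances consist of mutually incomparable chains of points, possibly with one further chain above them all and one below. Two features realize such an order: put the incomparable chains into small squares along the anti-diagonal, and the other two far out on the diagonal.

Each point will carry a non-negative rational *mass vector* in $\mathbb R^m$. After multiplication by a common denominator, its entries are the numbers of examples of each class at that point. In all our reductions the numerators and the common denominator are polynomially bounded, so the sample has polynomial size.

## 3 Polynomial time training algorithm

Suppose $\varphi$ is of AUC type. Write $g(L)=g^\top v(L)$, $w(L)=w^\top v(L)$ and $\lambda(L)=g(L)/w(L)$. Algorithm 1 is Algorithm 2 of [1] with weights. We include a short proof of its optimality.

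**Algorithm 1: Splitting and merging with class weights**

Input: a sample $S$ and vectors $g$, $w>0$. Output: a layer partitioning $D$.

1. Set $D:=(S)$.
2. While one of the following operations is possible, perform it.
   - If a layer $L$ has a non-empty monotone subsample $U$ with $\lambda(U)>\lambda(L)$, replace $L$ by $U,\ L\setminus U$.
   - If $\lambda(L_j)<\lambda(L_{j+1})$, merge these two layers.

**Theorem 3.1.** *If $\varphi$ is of AUC type, Optimization problem 2.3 can be solved in time polynomial in $q$ and $k$.*

*Proof.* The values of $Q_\varphi$ are bounded and are multiples of $1/(C\prod_a n_a)$ for a constant $C$. Replacing $w$ by $w+\varepsilon\mathbf 1$ changes them by $O(\varepsilon)$. For a suitable polynomially small $\varepsilon$, every maximizer of the new measure therefore maximizes the old one. So we may assume $w>0$.

By (1), each operation strictly increases the measure, which has only polynomially many possible values. Searching for a split means maximizing $g(U)-\lambda(L)w(U)$ over the monotone subsamples of $L$. This is a maximum flow problem [6]. Thus Algorithm 1 stops in polynomial time.

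Let $f_D$ be the piecewise linear function through the points $(w(V_i),g(V_i))$, where $V_i=L_1\cup\dots\cup L_i$ and $V_0=\emptyset$. Formula (1) becomes
$$Q_\varphi(D)=\kappa-g(S)w(S)+2\int_0^{w(S)}f_D.$$
At termination the slopes $\lambda(L_i)$ are non-increasing, so $f_D$ is concave. Since no layer can be split, every monotone $U\subset S$ satisfies
$$g(U)\le\sum_i\lambda(L_i)\,w(U\cap L_i)\le f_D(w(U)).$$
By concavity, $f_{D'}\le f_D$ for every other layer partitioning $D'$. □

**Corollary 3.2.** *For three ordered classes, every non-negative combination of the three pairwise AUCs can be maximized in polynomial time.*

*Proof.* Let $W_{21}=\alpha$, $W_{32}=\beta$ and $W_{31}=\gamma$ be non-negative. If $\gamma>0$, take $g=(0,\alpha,\gamma)$ and $w=(1,\beta/\gamma,0)$. If $\gamma=0$, take $g=(-\alpha,0,\beta)$ and $w=(0,1,0)$. □

**Remark 3.3.** The same proofs work with class counts in place of fractions. To maximize the number of concordant minus discordant pairs for three classes, count the lowest class as *negative*, the highest as *positive*, and the middle class fully as both. The weights $g_a=a$, $w_a=m+1-a$ suggested in [1] give $W_{ab}=(m+1)(a-b)$. They therefore maximize the variant in which each pair is weighted by the difference of its labels.

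## 4 Hardness Part I

This section deals with pairwise rewards that are not of AUC type.

### 4.1 Example

Take four classes and three points $x_1>x_2>x_3$ with class counts
$$u_1=(0,6,0,2),\qquad u_2=(3,0,0,3),\qquad u_3=(2,0,6,0).$$
With $W_{ab}=\operatorname{sign}(a-b)$ we have $u_1^\top Wu_2=u_2^\top Wu_3=6$ and $u_1^\top Wu_3=-8$. The number of concordant minus discordant pairs is $0$ for one layer, $-2$ for either partitioning into two layers, and $4$ for three layers. No single split improves the constant score, although it is not optimal.

The cause is the cyclic preference among $u_1,u_2,u_3$. The simplest model of such a preference is the determinant of plane vectors that point in all directions. We study this model first.

### 4.2 A planar problem

**Optimization problem 4.1.** Every point $x$ of a finite ordered set carries a vector $p(x)\in\mathbb Z^2$. Writing $p(L)=\sum_{x\in L}p(x)$, find a layer partitioning that maximizes
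$$\operatorname{area}(D)=\sum_{i<j}\det\big(p(L_i),p(L_j)\big).$$

This quantity is twice the signed area of the closed polygon through $0,p(V_1),\dots,p(V_r)$, where $V_i=L_1\cup\dots\cup L_i$. It equals the sum of the determinants of consecutive vertices, for any choice of origin.

**Lemma 4.2.** *It is NP-hard to decide whether $\max_D\operatorname{area}(D)\ge K$ for a given integer $K\ge1$. This holds for incomparable chains with polynomially bounded vectors of total sum zero, such that the first coordinate of $p(U)$ is non-negative for every monotone $U$.*

*Proof.* We reduce from Max-Cut [7]. One heavy chain will act as a clock, and each other chain will have exactly two good alignments with it.

*Step 1: The clock.* For the rounds $t=1,\dots,T$, where $T\ge3$, define the corners
$$z_{t1}=(0,-3),\quad z_{t2}=(3,0),\quad z_{t3}=(0,3),\quad z_{t4}=(-3,0),$$
with the four exceptions
$$z_{11}=z_{T4}=(-2,-2),\qquad z_{12}=(2,0),\qquad z_{T3}=(0,2).$$
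The vectors of the clock are the consecutive differences of $z_{11},z_{12},\dots,z_{T4}$, multiplied by a large integer $M$.

Any two corners have determinant at most $9$. The determinants of consecutive corners are $4,6,9,\dots,9,6,4$, and two successive ones add up to at least $10$. So any tie between clock points lowers the clock's own area by at least $M^2$.

*Step 2: The light chains.* Let $d_1=(1,0)$, $d_2=(0,1)$, $d_3=-d_1$ and $d_4=-d_2$. A *horizontal* chain consists of $T-1$ pulses, where a pulse of size $s$ is a step $sd_1$ followed by a step $sd_3$. A *vertical* chain uses $d_2$ and $d_4$ in the same way. All sizes are $1$ or $2$, and the first and last pulses have size $1$.

Let $\Lambda$ be the total length of all light steps, and put $M=20\Lambda^2$. The *position* $z$ of a light step is the average of the clock's corners just before and just after its layer. Since the light steps sum to zero, the terms of the area that pair the clock with a light step add up to
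$$2M\sum_{x\text{ light}}\det(z(x),p(x)).\tag{2}$$
This is at most $6M\Lambda$ in absolute value. Pairs of light steps contribute at most $\Lambda^2$. As $M^2>12M\Lambda+2\Lambda^2$, an optimal partitioning ties no clock points. Every position is then a corner or the midpoint of two consecutive corners.

*Step 3: Two alignments.* Call $s(3-\det(z,d_i))$ the *deficit* of a step $sd_i$ at position $z$. It is zero exactly at the non-exceptional corners $z_{ti}$. Elsewhere it is at least $3/2$, except that it can equal $1$ at an exceptional corner.

For a horizontal chain the corners of zero deficit are $z_{13},z_{21},z_{23},\dots,z_{T1}$. For a vertical chain they are $z_{14},z_{22},z_{24},\dots,z_{T2}$. In each case there are $2T-2$ corners for $2T-2$ steps. They alternate in direction but begin with the wrong one, so total deficit zero is impossible.

If the total deficit is below $3/2$, exactly one step has a deficit, and it sits at an exceptional corner that lies before or after the whole list. It is therefore the first or the last step, and the other positions are forced. This leaves two alignments, both of deficit $1$. Pulse $j$ takes place in round $j+\sigma$ for every $j$, with either $\sigma=0$ or $\sigma=1$.

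Any other alignment lowers (2) by at least $M>2\Lambda^2$. Hence an optimal partitioning uses one of these two alignments for every light chain. Every combination of them is feasible.

*Step 4: Encoding the graph.* In round $t$ the light steps now trace a rectangle. Its sides $a(t)$ and $b(t)$ are the total sizes of the horizontal and the vertical pulses of that round. Up to a known constant, the area is $2\sum_ta(t)b(t)$.

Take a horizontal chain for every vertex $i$ and a vertical chain for every edge $e$. Put $h_{ie}=2$ for one endpoint of $e$, $h_{ie}=0$ for the other, and $h_{ie}=1$ for all remaining vertices. Distribute the indices $\ell=1,\dots,\sum h_{ie}$ so that the pair $(i,e)$ owns $h_{ie}$ of them, and let $T=4\sum h_{ie}+3$. If $(i,e)$ owns $\ell$, give size $2$ to pulse $4\ell$ of chain $i$ and to pulses $4\ell\pm1$ of chain $e$. All other pulses have size $1$.

Write each size as $1$ plus an excess, and consider the contribution of $(i,e)$ to $\sum_ta(t)b(t)$. The products of the ones give $T-1-[\sigma_i\ne\sigma_e]$. The mixed products do not depend on the alignments. The products of the excesses give $h_{ie}[\sigma_i\ne\sigma_e]$. Therefore
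$$\operatorname{area}=K_0+2\sum_{i,e}(h_{ie}-1)[\sigma_i\ne\sigma_e]$$
with a computable integer $K_0>0$. For the best choice of $\sigma_e$, the terms of edge $e$ in the sum give $1$ if its endpoints have different alignments and $0$ otherwise. So the optimum is $K_0$ plus twice the maximum cut.

Finally, $z_{11}$ has the smallest coordinate sum among the corners, and the partial sums of the light chains are non-negative. The shear $(x,y)\mapsto(x+y,y)$ preserves determinants and gives the last claimed property. □

The next lemma moves the threshold to zero.

**Lemma 4.3.** *Take an instance as in Lemma 4.2, and let $Y$ bound the absolute value of the second coordinate of every $p(U)$. Let $\mu>4Y$ be even and $2H=\mu^2(K-\frac12)$. Multiply all vectors by $\mu$, add a greatest point with vector $(1,-H)$, and add a least point with vector $(-1,-H)$. The new instance has a layer partitioning of positive area if and only if the old optimum is at least $K$.*

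*Proof.* A single layer has area $0$. Consider $r\ge2$ layers, and let $D'$ be the induced partitioning of the old points. Let the polygon start at $(0,H)$. It then ends at $(0,-H)$, and its other vertices are $(1,0)+\mu(x_i,y_i)$, where $(x_i,y_i)$ is the sum of the old vectors in the first $i$ layers. Adding the determinants of consecutive vertices gives
$$\mu^2\operatorname{area}(D')-2H-H\mu(x_1+x_{r-1})+\mu(y_{r-1}-y_1).$$
If the old optimum is at most $K-1$, this is at most $-\mu^2/2+2\mu Y<0$. Otherwise take an optimal $D'$ and give each new point its own layer. The area is then at least $\mu^2/2$. □

### 4.3 General case

**Theorem 4.4.** *Let $\varphi$ be pairwise and not of AUC type. Then Optimization problem 2.3 is NP-hard for two features and classes of equal size. If $W\mathbf 1\ne0$, it is NP-hard even to decide whether any monotone score is better than a constant.*

*Proof.* Write $\omega(x,y)=x^\top Wy$, and let $N$ be the number of points in Lemma 4.2. Note that $W\neq0$.

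Suppose first that $W\mathbf 1=0$. Choose rational $\xi,\zeta$ with $\omega(\xi,\zeta)=1$. Give a point with vector $(p_1,p_2)$ the mass $\mathbf 1/N+\varepsilon(p_1\xi+p_2\zeta)$. For polynomially small $\varepsilon$ these masses are positive, and they sum to $\mathbf 1$. By (1), $Q_\varphi=\kappa+\varepsilon^2\operatorname{area}$.

Now let $W\mathbf 1\ne0$. We claim that there are rational vectors $c>0$, $\xi$ and $\zeta$ with
$$c-\zeta=\mathbf 1,\qquad\omega(c,\xi)=\omega(c,\zeta)=0,\qquad\omega(\xi,\zeta)=1.\tag{3}$$

- Let $W$ have rank at least $4$. The hyperplane $\omega(\mathbf 1,\cdot)=0$ has larger dimension than $\ker W+\mathbb R\mathbf 1$. So it contains a small $\zeta$ for which $W\zeta$ and $W\mathbf 1$ are independent. Put $c=\mathbf 1+\zeta$. Then $Wc$ and $W\zeta$ are independent, and $\xi$ exists.
- Let $W$ have rank $2$. Every non-zero $w$ in its column space gives a representation $W=gw^\top-wg^\top$, so no such $w$ is non-negative. By Stiemke's theorem of the alternative, some $c>0$ is orthogonal to the column space, that is, $Wc=0$. Put $\zeta=c-\mathbf 1$. Then $W\zeta\ne0$, and $\xi$ exists.

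Fix a rational $\theta>0$ with $\theta c\le\mathbf 1/4$. In the instance of Lemma 4.3, give a point with vector $(p_1,p_2)$ the mass
$$\beta c+\frac{p_1\xi+p_2\zeta}{2H},$$
where $\beta=\frac12-\theta$ for the two new points and $\beta=2\theta/N$ for the others. The masses sum to $c-\zeta=\mathbf 1$.

The two new points have masses $\mathbf 1/2-\theta c\pm\xi/(2H)$. For the others, the second summand is a polynomially bounded vector divided by $\mu$. So all masses are positive for a polynomially large $\mu$. By (1) and (3), $Q_\varphi=\kappa+\operatorname{area}/(2H)^2$, and a constant score has value $\kappa$. □

**Corollary 4.5.** *Let $\varphi$ be pairwise with $W_{ab}\ge0$ for $a>b$. If $W$ has rank at most $2$, training is polynomial. Otherwise it is NP-hard, with two features, to decide whether a constant score can be beaten. The latter applies to the concordance for $m\ge4$ and to the mean of the AUCs on two binary samples.*

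*Proof.* If $W\ne0$, its last non-zero row is non-negative. Hence $Wc\ne0$ for every $c>0$. As in the previous proof, rank $2$ then implies AUC type. Apply Theorems 3.1 and 4.4.

The $4\times4$ matrix $\operatorname{sign}(a-b)$ is non-singular. Two binary samples correspond to four classes with $W_{21}=W_{43}>0$ and the other pair weights zero, which also gives rank $4$. □

Since the classes in these instances have equal size, the result also holds for the number of concordant minus discordant pairs, and hence for Somers' $D$.

## 5 A local test for pairwise rewards

For general rewards we need a substitute for (1). Let $\mathcal A$ be the real vector space spanned by the words over $\{1,\dots,m\}$ without repeated letters. The product of two words is their concatenation if no letter repeats, and zero otherwise.

We identify $u\in\mathbb R^m$ with the combination of one-letter words whose coefficients are $u_a$. Put $e^u=\sum_ju^j/j!$ and $[x,y]=xy-yx$. We extend $\varphi$ linearly to $\mathcal A$, with value zero on words shorter than $m$, and define the polynomial
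$$F(u_1,\dots,u_r)=\varphi(e^{u_1}\cdots e^{u_r}).$$

**Lemma 5.1.** *If the layers of $D$ have mass vectors $u_1,\dots,u_r$, then $Q_\varphi(D)$ equals $F(u_1,\dots,u_r)$ divided by the product of the total masses of the classes.*

*Proof.* The coefficient of an order $\pi$ in the product is a sum over all ways of cutting $\pi$ into $r$ possibly empty pieces. The $i$-th piece $P$ contributes the factor $\prod_{a\in P}u_{i,a}/|P|!$. After normalization, each term is the probability that the drawn examples fall into these layers and that the ties are broken as in $\pi$. □

The divisor does not depend on $D$, so we may maximize $F$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative.

**Lemma 5.2.** *Let $x_i,y_i\in\mathbb R^m$ satisfy $\sum\|x_i\|\le C$ and $\rho=\sum\|y_i\|\le1$, and put $y=\sum y_i$. With constants independent of the number of factors,*
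$$\prod_ie^{y_i}=1+y+\tfrac12y^2+\tfrac12\sum_{i<j}[y_i,y_j]+O(\rho^3),\tag{4}$$
$$\prod_ie^{x_i+y_i}=\prod_ie^{x_i}+\sum_i\Big(\prod_{j<i}e^{x_j}\Big)\int_0^1e^{sx_i}y_ie^{(1-s)x_i}\,ds\,\Big(\prod_{j>i}e^{x_j}\Big)+O(\rho^2).\tag{5}$$

*Proof.* Expand the exponentials and group the terms by their degree in the $y_i$. Those of degree $d$ have total norm at most $e^C\rho^d/d!$. The displayed terms are the ones of lowest degree. For (5), use $\int_0^1s^i(1-s)^jds=i!\,j!/(i+j+1)!$. □

Suppose new layers are inserted into a gap between old ones. Let $A$ and $B$ be the products of exponentials for the layers above and below the gap. The effect of reordering the new layers is governed by the forms
$$\omega(x,y)=\varphi(A[x,y]B),\qquad\tau(x,y,z)=\varphi(A[x,[y,z]]B).$$

**Definition 5.3** (Obstruction). A triple $(A,B,c)$ with $c\in\mathbb R^m$ is an *obstruction* if at least one of the following holds:

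1. $\omega$ has rank at least $4$;
2. the linear forms $\omega(c,\cdot)$ and $\tau(c,c,\cdot)$ are linearly independent.

**Theorem 5.4.** *If $\varphi$ is not pairwise, there is an obstruction in which $A$ and $B$ are each a product of $2m$ exponentials of real vectors.*

*Proof.* Assume there is none. We show that $\varphi$ is pairwise, and may suppose that it is not constant. Products of $2m$ exponentials span $\mathcal A$, because $a=e^a-1$ for every letter $a$.

*Step 1: The form $\tau$ vanishes.* Call a class $a$ *idle* if $\varphi(A[a,b]B)=0$ for all $A,B\in\mathcal A$ and all letters $b$. Then $\varphi$ does not depend on the position of $a$, and $\tau$ vanishes whenever one of its arguments is $a$.

For any other class, the row $\omega(a,\cdot)$ is a non-zero polynomial in the vectors that define $A$ and $B$. On a dense set of these vectors, all such rows are non-zero. Fix $A,B$ from this set.

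The form $\omega$ has rank $2$, so $\omega(c,\cdot)=\alpha(c)\beta-\beta(c)\alpha$ with independent linear forms $\alpha,\beta$. Whenever $\omega(c,\cdot)\ne0$, there is a number $\nu(c)$ with
$$\tau(c,c,\cdot)=\nu(c)\,\omega(c,\cdot).\tag{6}$$
Evaluating at vectors dual to $\alpha,\beta$ shows that $\nu\alpha$ and $\nu\beta$ agree with quadratic forms $P_1$ and $P_2$. Since $P_1\beta=P_2\alpha$, the form $\alpha$ divides $P_1$. Hence $\nu$ is linear, and (6) holds for all $c$.

For a letter $a$ we have $[a,[a,z]]=0$, because every word in it repeats $a$. By (6), $\nu(a)=0$ for every class that is not idle. The idle coordinates of $c$ do not affect $\tau$, so $\tau(c,c,\cdot)=0$ for all $c$.

Thus $\tau$ is skew-symmetric in its first two arguments as well as in its last two. The Jacobi identity now reads $3\tau=0$. By density and linearity, $\tau=0$ for all $A,B\in\mathcal A$.

*Step 2: Expansion over matchings.* By Step 1, $\varphi$ vanishes on the ideal generated by the elements $[x,[y,z]]$ with $x,y,z\in\mathbb R^m$. Modulo this ideal, commutators of vectors are central, and $e^xe^y=e^{x+y}e^{[x,y]/2}$. Consequently
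$$\varphi(\pi)=\varphi(e^{\pi_1}\cdots e^{\pi_m})=\varphi\Big(e^{\mathbf 1}\prod_{a<b}\big(1+\tfrac12\sigma_{ab}[a,b]\big)\Big),$$
where $\sigma_{ab}=1$ if $a$ precedes $b$ in $\pi$, and $\sigma_{ab}=-1$ otherwise. Only disjoint pairs survive the multiplication. Summing over all matchings $\mathcal M$ of the classes, we get
$$\varphi(\pi)=\sum_{\mathcal M}2^{-|\mathcal M|}\kappa_{\mathcal M}\prod_{ab\in\mathcal M}\sigma_{ab},\qquad\kappa_{\mathcal M}=\varphi\Big(e^{\mathbf 1}\prod_{ab\in\mathcal M}[a,b]\Big).\tag{7}$$

*Step 3: Only single pairs occur.* Let $\mathcal M$ be a largest matching with $\kappa_{\mathcal M}\ne0$, and suppose it has $d\ge2$ pairs. Since $e^{ta}e^be^{-ta}e^{-b}=1+t[a,b]$, we may take
$$A=\prod_{ab\in\mathcal M}(1+t[a,b]),\qquad B=e^{\mathbf 1}.$$
Consider the matrix of $\omega$ on the $2d$ classes covered by $\mathcal M$. Its entries have degree at most $d-1$ in $t$. The coefficient of $t^{d-1}$ is $\pm\kappa_{\mathcal M}$ on the pairs of $\mathcal M$ and zero elsewhere. For large $t$ the matrix therefore has rank $2d\ge4$, which is an obstruction.

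So $d\le1$, and (7) says that $\varphi$ is pairwise. □

## 6 Hardness Part II

An obstruction of the first kind leads back to the planar problem. One of the second kind leads to a scheduling problem, which we introduce with the VUS.

### 6.1 Example: the volume under the ROC surface

**Optimization problem 6.1.** Every point $x$ of a finite ordered set has a positive length and a polynomial $G_x$ of degree at most two. The layers are laid out consecutively on a time axis, each taking the total length of its points. Maximize
$$R(D)=\sum_x\big(\text{the mean of }G_x\text{ over the interval of the layer of }x\big).$$

**Lemma 6.2.** *Let $D_0$ be the partitioning with one layer. For an antichain with a greatest and a least point added, and polynomially bounded data, it is NP-hard to distinguish between the following cases:*

1. *some $D$ has $R(D)\ge R(D_0)+\frac18$;*
2. *every $D\ne D_0$ has $R(D)\le R(D_0)-\frac18$.*

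*Proof.* We reduce from 3-Partition, which is strongly NP-hard [7]. We are given $3n$ integers between $Z/4$ and $Z/2$ with sum $nZ$, where $n\ge2$, and ask whether they can be divided into $n$ groups of sum $Z$.

The antichain contains one *filler* for each integer, with that length and with $G=0$. It also contains $n-1$ *markers* of length $1$, with
$$G_j(t)=-(t-t_j)^2,\qquad t_j=j(Z+1)-\tfrac12.$$
The greatest and least points have length $1$. With $N=nZ+n-1$, the time axis is $[-1,N+1]$.

A marker in a layer of length $\ell$ and midpoint $t$ contributes $-(t-t_j)^2-\ell^2/12$. This equals $-\frac1{12}$ if the marker is alone and centred at $t_j$. Otherwise it is at most $-\frac13$. All markers can be alone and centred exactly when the required division exists.

The least point has $G=0$. For the greatest point, let $G$ be the derivative of $\theta(t+1)t(t-N)$, where $\theta>0$. If its layer ends at time $s$, it contributes $\theta s(s-N)$. For $D\ne D_0$ we have $0\le s\le N$, so this contribution is non-positive, and it is zero if the point is alone.

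Hence the maximum of $R$ over $D\ne D_0$ is $-\frac{n-1}{12}$ if the division exists, and at most $-\frac{n-1}{12}-\frac14$ otherwise. In $D_0$ the greatest point contributes $\theta(N+1)$, and the markers contribute at most $-(n-1)(N+2)^2/12$. So we can choose $\theta>0$ with $R(D_0)=-\frac{n-1}{12}-\frac18$. □

From now on we rescale the time axis to $[0,1]$ and denote the lengths by $\beta_x$, so that $\sum\beta_x=1$.

**Theorem 6.3.** *For $m\ge3$ and two features, it is NP-hard to decide whether some monotone score has a VUS above the chance level $1/m!$.*

*Proof.* Here $\varphi$ is the indicator of the order $m,\dots,2,1$. For $\delta\in\mathbb R^m$,
$$\varphi\big(e^{t\mathbf 1}\,\delta\,e^{(1-t)\mathbf 1}\big)=\sum_a\delta_a\frac{t^{m-a}(1-t)^{a-1}}{(m-a)!\,(a-1)!}.$$
Every polynomial of degree at most $m-1$ has this form. In the instance of Lemma 6.2, let $\delta_x$ represent $G_x$, and give $x$ the mass $\beta_x\mathbf 1+\varepsilon\delta_x$. By (5),
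$$F=\varphi(e^{\mathbf 1})+\varepsilon R(D)+O\Big(\varepsilon^2\big(\textstyle\sum_x\|\delta_x\|\big)^2\Big).$$
For a polynomially small $\varepsilon$ the masses are positive and the error is below $\varepsilon/16$. Then $D_0$, whose VUS is $1/m!$, can be beaten exactly in case 1. □

### 6.2 General case

The obstruction of Theorem 5.4 may involve negative masses, or layers that an optimal score would merge. We need one whose layers an optimal score keeps apart.

Given $u_1,\dots,u_r$ and an index $h$, put $A=e^{u_1}\cdots e^{u_h}$ and $B=e^{u_{h+1}}\cdots e^{u_r}$. Let $\ell^0(y)=\varphi(AyB)$. Let $\ell^+(y)$ and $\ell^-(y)$ be the derivatives of $F(u_1,\dots,u_r)$ in direction $y$ with respect to $u_h$ and $u_{h+1}$. These three forms give the first-order value of a small mass $y$ placed in the gap, in the layer above it, or in the layer below it.

We call $(u_1,\dots,u_r;h;c)$ a *frame* if

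- (F1) merging adjacent terms of $u_1,\dots,u_r$ in any way strictly decreases $F$;
- (F2) $\ell^0(c)>\ell^+(c)$ and $\ell^0(c)>\ell^-(c)$.

**Lemma 6.4.** *If $\varphi$ is not pairwise, there is a frame of strictly positive rational vectors for which $(A,B,c)$ is an obstruction.*

*Proof.* We first build a frame of non-negative vectors with at least $2m$ layers on each side of the gap.

Since $\varphi$ is not constant, some maximizing order $\pi^*$ has consecutive classes $a,b$ whose exchange lowers $\varphi$. Cut $\pi^*$ into as few consecutive blocks as possible, subject to the condition that all permutations within the blocks give maximizing orders. Then $a$ ends one block and $b$ begins the next.

Represent each block by its indicator vector. Between the blocks of $a$ and $b$, insert $4m$ layers. The $i$-th of them has mass $\eta$ in class $a$, mass $i\eta$ in class $b$, and no other mass.

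Define the *loss* of a sequence of layers as $\sum_\pi(\max\varphi-\varphi(\pi))C_\pi$, where $C_\pi\ge0$ is the coefficient of $\pi$ in the product of their exponentials. Merging does not change $\sum_\pi C_\pi$. So decreasing $F$ is the same as increasing the loss.

Suppose only inserted layers are merged, and let $(a_i,b_i)$ be the masses of the resulting inserted layers. A loss occurs only when both $a$ and $b$ are drawn from these layers and $b$ comes first. Thus the loss is
$$\Delta\Big(\sum_{i<j}b_ia_j+\frac12\sum_ia_ib_i\Big),\tag{8}$$
where $\Delta>0$ by the choice of $a$ and $b$. Tying two layers $i<j$ adds $\frac12\Delta(a_ib_j-b_ia_j)$, which is positive because the share of $b$ increases.

Without any merging, the loss is $O(\eta^2)$. If an inserted layer is merged with a block, the exchanged version of $\pi^*$ gets a coefficient of order at least $\eta$. If two blocks are merged, the loss stays bounded away from zero as $\eta\to0$, since the number of blocks was minimal. So (F1) holds for small $\eta$.

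Place the gap after the inserted layer number $2m$. Let $c$ have entries $1$ and $2m+\frac12$ in classes $a$ and $b$, and zero elsewhere. Formula (8), applied with a small multiple of $c$ in the gap, gives (F2).

Conditions (F1) and (F2) are finitely many strict polynomial inequalities. They therefore hold on a non-empty open set of strictly positive tuples $(u_1,\dots,u_r,c)$. Being an obstruction means that one of certain minors does not vanish. By Theorem 5.4, with the surplus vectors set to zero, one of these minors is a non-zero polynomial in $(u_1,\dots,u_r,c)$. It is non-zero at some rational point of the open set. □

Fix such a frame. It depends only on $\varphi$, and so do all constants below. Our instance is a chain of $r$ points with masses $u_1,\dots,u_r$, listed from the top. Between points $h$ and $h+1$ we place an ordered set of *items* with masses
$$y_x=\eta(\beta_xc+\varepsilon\delta_x),\qquad\sum_x\beta_x=1,\quad\beta_x\ge\frac1\Lambda,\quad\sum_x\|\delta_x\|\le\Lambda.\tag{9}$$

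**Lemma 6.5.** *If $\Lambda$ is large enough and $0<\eta,\varepsilon\le\Lambda^{-3}$, then the masses (9) are positive, and every optimal layer partitioning gives each frame point a layer of its own.*

*Proof.* We have $y_x=\eta\beta_x(c+O(1/\Lambda))$, which is positive. By (5), the items change $F$ by $O(\eta)$. So (F1) rules out ties between frame points.

An item can then only be tied with point $h$, be tied with point $h+1$, or lie in the gap. By (5), the objective is $F(u_1,\dots,u_r)$ plus the corresponding terms $\ell^+(y_x)$, $\ell^-(y_x)$ or $\ell^0(y_x)$, up to $O(\eta^2)$. By (F2), each item outside the gap loses at least a constant times $\eta/\Lambda$. This exceeds the error. □

We can now prove the main result.

**Theorem 6.6** (Dichotomy). *Let $\varphi$ be any rational reward on the orders of $m$ classes. If $\varphi$ is of AUC type, Optimization problem 2.3 is solvable in polynomial time for any number of features. Otherwise it is NP-hard for two features.*

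*Proof.* Theorems 3.1 and 4.4 cover the pairwise rewards. For any other reward, take the frame of Lemma 6.4. By Lemma 6.5, it suffices to maximize $\varphi(A\,\Pi_D\,B)$ over the layer partitionings $D$ of the items, where $\Pi_D$ is the product of the exponentials of their layers. In both cases below, $\Lambda$ is a sufficiently large, polynomially bounded integer.

*Case 1: $\omega$ has rank at least $4$.* Such a form does not vanish on a subspace of codimension one. So there are rational $\xi,\zeta$ with $\omega(c,\xi)=\omega(c,\zeta)=0$ and $\omega(\xi,\zeta)=1$.

Use the points of Lemma 4.2 as items, with equal $\beta_x$ and with $\delta_x=p_1(x)\xi+p_2(x)\zeta$. By (4),
$$\varphi(A\,\Pi_D\,B)=C_0+\tfrac12\eta^2\varepsilon^2\operatorname{area}(D)+O(\eta^3),$$
where $C_0$ is computable and does not depend on $D$. Take $\varepsilon=\Lambda^{-3}$ and $\eta=\Lambda^{-7}$. The error is then $O(\eta^2\varepsilon^2/\Lambda)$. Since the area is an integer, the optimum exceeds $C_0+\frac12\eta^2\varepsilon^2(K-\frac12)$ exactly when area $K$ can be reached.

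*Case 2: $\omega(c,\cdot)$ and $\tau(c,c,\cdot)$ are independent.* Choose rational $\xi,\zeta$ with
$$\omega(c,\xi)=1,\quad\tau(c,c,\xi)=0,\qquad\omega(c,\zeta)=0,\quad\tau(c,c,\zeta)=2,$$
and put $\vartheta=\varphi(A[c,\zeta]\,c\,B)$. Use the points of Lemma 6.2 as items. If $G_x(t)=\gamma_0+\gamma_1t+\gamma_2t^2$, let
$$\delta_x=\gamma_2\zeta+\eta(\gamma_1-\vartheta\gamma_2)\xi.$$
For $0\le t\le1$ we have
$$e^{\eta tc}\,\delta\,e^{\eta(1-t)c}=\Big(\delta+\eta t[c,\delta]+\tfrac12\eta^2t^2[c,[c,\delta]]+O(\eta^3\|\delta\|)\Big)e^{\eta c}.$$
Substituting $\delta_x$, we obtain
$$\varphi\big(Ae^{\eta tc}\delta_xe^{\eta(1-t)c}B\big)=\varphi(A\delta_xe^{\eta c}B)+\eta^2(\gamma_1t+\gamma_2t^2)+O\big(\eta^3(|\gamma_1|+|\gamma_2|)\big).$$
Formula (5) averages this expression over the time interval of the layer of $x$. Therefore
$$\varphi(A\,\Pi_D\,B)=C_0+\eta^3\varepsilon R(D)+O(\eta^4\varepsilon\Lambda+\eta^2\varepsilon^2\Lambda^2),$$
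with $C_0$ independent of $D$. Take $\eta=\Lambda^{-3}$ and $\varepsilon=\Lambda^{-6}$. The error is then $O(\eta^3\varepsilon/\Lambda)$. So the partitioning that puts all items into one layer can be beaten exactly in case 1 of Lemma 6.2.

In both cases Remark 2.4 gives a sample of polynomial size in the plane. □

**Remark 6.7.** For a pairwise reward, the rewards of an order and of its reverse add up to a constant. The umbrella volume violates this for $m\ge3$, so maximizing it is NP-hard.

**Remark 6.8.** The theorem cannot be sharpened to one feature, unless P = NP. For $k=1$ the layers are intervals. If masses are class counts, every product $e^{u_1}\cdots e^{u_i}$ has coefficients that are multiples of $1/m!$ and at most $q^m$. There are only polynomially many such elements of $\mathcal A$. Dynamic programming over the initial segments of the sample lists all attainable products, and hence finds the optimum for every $\varphi$.

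## 7 Discussion: relationship to known results

**Two classes.** Theorem 3.1 is the result of [1] with weights, and we claim no novelty for it. The underlying decomposition goes back at least to Sidney's work on scheduling with precedence constraints [8]. For one feature it is the known link between isotonic regression and the ROC convex hull [9]. Our contribution is the converse, that no other ranking measure is trainable.

**Losses on single examples.** Monotonic multi-class classification usually minimizes a sum of losses of individual examples. Such problems reduce to network flows or linear programs for any number of classes [10, 11]. Theorem 6.6 shows that ranking measures behave differently.

**Ranking without monotonicity.** Waegeman, De Baets and Boullart [2] compare multi-class ROC measures. Clémençon, Robbiano and Vayatis [12] study optimal scores under a likelihood ratio assumption. The closest work is by Uematsu and Lee [13]. They show that the best unconstrained score for a pairwise loss is a ratio of weighted class probabilities, for three classes in general and for more classes under a condition on the costs. The identity behind Corollary 3.2 is thus essentially theirs. These papers do not address the complexity of training under order constraints.

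**Hardness without ties.** Minimizing weighted completion time under precedence constraints is NP-hard [14]. So is finding the linear extension of a partial order that is closest to a given ranking in Kendall's distance [15]. Both problems forbid ties, and the second has an unbounded number of distinct labels. Such results do not carry over automatically: with ties allowed, the first problem becomes the polynomial case of Theorem 3.1. We know of no earlier classification for monotone scores with ties.

**Tools.** Lemma 5.1 is an instance of Chen's product formula for iterated integrals [16], in the algebra without repeated letters used by Milnor [17]. The markers of Lemma 6.2 follow the standard way of reducing 3-Partition to scheduling [7].

## 8 Discussion: open problems

1. **Additive approximation.** Corollary 4.5 and Theorem 6.3 exclude every multiplicative approximation of the gain over chance, but the gains in our instances are polynomially small. What additive error can be guaranteed in polynomial time for an unrestricted number of features?

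2. **Several examples per class.** Definition 2.1 draws one example from each class. Drawing more gives further trainable measures, such as the square of the AUC. Step 1 of Theorem 5.4 uses the absence of repeated letters, so a new classification is needed.

3. **Best weights.** For a hard measure, which class weights make Algorithm 1 lose least in the worst case?

4. **Random samples.** Our instances are constructed for the worst case and use repeated feature vectors. Does exact training remain hard for samples drawn from a fixed smooth distribution?

## References

[1] Sergey Grosman. Trainable monotone combiner. Manuscript, May 14, 2020.

[2] Willem Waegeman, Bernard De Baets, and Luc Boullart. ROC analysis in ordinal regression learning. *Pattern Recognition Letters*, 29:1–9, 2008.

[3] Douglas Mossman. Three-way ROCs. *Medical Decision Making*, 19:78–89, 1999.

[4] Christos T. Nakas and Constantin T. Yiannoutsos. Ordered multiple-class ROC analysis with continuous measurements. *Statistics in Medicine*, 23:3437–3449, 2004.

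[5] Christos T. Nakas and Todd A. Alonzo. ROC graphs for assessing the ability of a diagnostic marker to detect three disease classes with an umbrella ordering. *Biometrics*, 63:603–609, 2007.

[6] Jean-Claude Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272, 1976.

[7] Michael R. Garey and David S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] Jeffrey B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23:283–298, 1975.

[9] Tom Fawcett and Alexandru Niculescu-Mizil. PAV and the ROC convex hull. *Machine Learning*, 68:97–106, 2007.

[10] Ramaswamy Chandrasekaran, Young U. Ryu, Varghese S. Jacob, and Sungchul Hong. Isotonic separation. *INFORMS Journal on Computing*, 17:462–474, 2005.

[11] Wojciech Kotłowski and Roman Słowiński. On nonparametric ordinal classification with monotonicity constraints. *IEEE Transactions on Knowledge and Data Engineering*, 25:2576–2589, 2013.

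[12] Stéphan Clémençon, Sylvain Robbiano, and Nicolas Vayatis. Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning*, 91:67–104, 2013.

[13] Kazuki Uematsu and Yoonkyung Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37:1080–1094, 2015.

[14] Eugene L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90, 1978.

[15] Franz J. Brandenburg, Andreas Gleißner, and Andreas Hofmeier. Comparing and aggregating partial orders with Kendall tau distances. *Discrete Mathematics, Algorithms and Applications*, 5(2), 2013.

[16] Kuo-Tsai Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65:163–178, 1957.

[17] John Milnor. Link groups. *Annals of Mathematics*, 59:177–195, 1954.
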